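\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Pivot on pairs]{Pivot on pairs: near-optimal uniform interpolation from a single Gaussian sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{125mm}
\textbf{Abstract:}
Sketch-and-pivot methods compute an interpolative decomposition of a matrix while looking only at a small random sketch. We measure their error in the norm $w(B)=\E\|B^\top g\|_\infty$, where $g$ is a standard Gaussian vector. This norm is the expected size of a partial pivot, and also the expected uniform error in reconstructing a Gaussian random field from its values on the skeleton. We prove that a Gaussian sketch with $O(k)$ rows determines, in polynomial time, $O(k)$ columns and an interpolation matrix whose expected error is at most twice that of the best rank-$k$ approximation. Nothing depends on the dimensions or the spectrum of the matrix, both sizes have optimal order, and the factor two can be lowered to $1+\eps$. Equivalently, $O(k)$ samples of an unknown Gaussian field suffice to learn a near-optimal interpolation formula, with no Lebesgue constant in the error. The main ingredient is a new pivot rule: draw two rows of the sketch as a planar point set, and select both ends of a random edge of its convex hull. Combined with ordinary partial pivots, this rule already succeeds with $O(k\log\log k)$ columns. Greedy and randomly pivoted QR can need order $k^2/\log k$.
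\end{minipage}
\end{center}

\section{Introduction}

An interpolative decomposition (ID) of an $m\times n$ matrix $A$ is an approximation
\begin{equation}\label{eq:id}
\begin{array}{cccc}
A&\approx&C&Z,\\ m\times n&&m\times s&s\times n
\end{array}
\qquad C=A(:,J),
\end{equation}
where the index set $J$ is called the skeleton. Dong and Martinsson \cite{DM} compute $J$ and $Z$ from a sketch $X=\Gamma A$, with $\Gamma$ Gaussian, by LU factorization with partial pivoting. Their experiments show that this cheap procedure finds good skeletons. Their error bound is the error of the randomized rangefinder times a factor $\eta$ that is known only a posteriori. Their a priori estimate of $\eta$ rests on a conjecture and grows like $\sqrt n$. This leaves open whether such a factor is an unavoidable cost of choosing actual columns from a sketch.

We answer this question in the norm that a partial pivot search measures. The search takes the largest entry in one row of a sketch. For a matrix $B$, the expected size of that entry is
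\begin{equation}\label{eq:w}
w(B)=\E\|B^\top g\|_\infty,\qquad g\sim N(0,I),
\end{equation}
and the corresponding optimal error is
\begin{equation}\label{eq:ell}
\ell_k(A)=\min_{\rank B\le k}w(A-B).
\end{equation}

These quantities also describe empirical interpolation \cite{EIM}. The rows of $X$ are independent samples of the Gaussian field $f=A^\top g$ on $\{1,\dots,n\}$, and every centered Gaussian field on a finite set has this form. An ID reconstructs a new sample from its values on $J$, with error
\[
\E\|f-Z^\top f(J)\|_\infty=w(A-CZ).
\]
No method that uses $k$ fixed linear measurements of $f$ has error below $\ell_k(A)$, even if it knows the covariance. An algorithm that sees only $X$ must learn both the points and the formula from samples.

Our main result, Theorem~\ref{thm:linear}, is that a sketch with $O(k)$ rows suffices to compute an ID with $O(k)$ columns and
\begin{equation}\label{eq:main}
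\E\,w(A-CZ)\le 2\,\ell_k(A)\qquad\text{for every matrix }A.
\end{equation}
The implied constants are absolute. With $O(k\eps^{-1}\log^{3/2}(2/\eps))$ columns, the factor $2$ becomes $1+\eps$. The basic step of the method is as follows.

\vspace{2mm}
\begin{center}
\begin{minipage}{0.9\textwidth}
\textit{Search step:} Remove two rows from the sketch. Regard their columns, together with the negatives of those columns, as points in the plane. Choose an edge of the convex hull with probability proportional to its length.

\vspace{2mm}
\textit{Elimination step:} Add the two endpoints of the edge to the skeleton, and eliminate these columns from the remaining rows by Householder reflections.
\end{minipage}
\end{center}
\vspace{2mm}

Two features matter. First, searched rows are discarded and never serve as pivot rows. The remaining rows are then an exact Gaussian sketch of the current residual. Second, columns are selected in pairs. Each column may lie far from the best $k$-dimensional subspace, but the difference along a random edge tends to lie close to it whenever the current error is far from optimal.

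Section~\ref{sec:background} collects the tools, and Section~\ref{sec:existing} reviews earlier work. Section~\ref{sec:edge} analyzes edge pivoting. Section~\ref{sec:linear} adds a warm start and proves \eqref{eq:main}. Section~\ref{sec:compare} shows that standard single-column rules do not satisfy such a bound. All statements concern exact arithmetic, and we have not optimized the constants.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The orthogonal projector onto a subspace $F$ is $P_F$, and $P_F^\perp=I-P_F$. For a matrix $B$ with columns $b_j$, put
\[
K(B)=\{\pm b_1,\dots,\pm b_n\},\qquad r(B)=\max_j|b_j|.
\]
Thus $w(B)=\E\max_{x\in K(B)}\langle x,g\rangle$. The residual of a skeleton is $R_J=A-CC^\dagger A$. A Gaussian matrix has independent $N(0,1)$ entries unless stated otherwise. The letter $c$ denotes a positive absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le cb$.

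\subsection{Gaussian widths}
We use four standard facts, in which all sets are finite; see \cite{Ver,BLM}.
\begin{enumerate}
\item \textit{Sudakov--Fernique inequality.} If $|x_i-x_j|\le|y_i-y_j|$ for all $i,j$, then $\E\max_i\langle x_i,g\rangle\le\E\max_i\langle y_i,g\rangle$.
\item \textit{Concentration.} A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. It exceeds its mean by $u$ with probability at most $e^{-u^2/(2\sigma^2)}$.
\item \textit{Sudakov minoration.} A $\rho$-separated subset of $K(B)$ has at most $\exp(c\,w(B)^2/\rho^2)$ elements.
\item \textit{Chevet's inequality.} If $\Gamma$ is Gaussian with $N$ rows, then $\E\max_i|\Gamma x_i|\lesssim\sqrt N\max_i|x_i|+\E\max_i|\langle x_i,g\rangle|$.
\end{enumerate}
The first fact and elementary estimates give
\begin{equation}\label{eq:basic}
w(MB)\le\|M\|\,w(B),\qquad
\sqrt{2/\pi}\,r(B)\le w(B)\le r(B)\min\{\sqrt{\rank B},\sqrt{2\log 2n}\}.
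\end{equation}
Consequently $\ell_k(A)=\min_{\dim F\le k}w(P_F^\perp A)$. These are the $\ell$-numbers of the field $f$ \cite{LL}. Also $w(R_J)$ can only decrease as $J$ grows, and $\ell_k(R_J)\le\ell_k(A)$.

The benchmark property stated in the introduction follows as well. Any $k$ fixed linear measurements of $f$ reveal only $P_Fg$ for some $F$ with $\dim F\le k$. The remainder $A^\top P_F^\perp g$ is centered and independent of them, so Jensen's inequality bounds the error of any reconstruction below by $w(P_F^\perp A)$.

\begin{lemma}\label{lem:row}
Let $B\ne0$ and $\xi=\|B^\top g\|_\infty/w(B)$. Then $\E\,\xi^{-1/2}\le7$, and $\Prob(\xi>1+u)\le e^{-u^2/\pi}$ for $u\ge0$. The mean of $N$ independent copies of $\xi$ lies in $[\frac12,\frac32]$ except with probability at most $2e^{-N/(4\pi)}$.
\end{lemma}
\begin{proof}
The Lipschitz constant of $\xi$ is $\sigma=r(B)/w(B)\le\sqrt{\pi/2}$, so concentration gives the last two claims. For $u\le\frac12$, Chebyshev's inequality gives $\Prob(\xi\le u)\le4\sigma^2$. Comparison with the longest column gives $\Prob(\xi\le u)\le u/\sigma$. Hence $\Prob(\xi\le u)\le(u/\sigma)^{2/3}(4\sigma^2)^{1/3}\le2u^{2/3}$, and
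$\E\,\xi^{-1/2}\le\sqrt2+\int_{\sqrt2}^\infty2v^{-4/3}\,dv\le7$.
\end{proof}

\subsection{Elimination on a sketch}
Our algorithms maintain a skeleton $J$ and an \emph{active matrix} $X$. Initially $J=\emptyset$ and $X=\Gamma A$. There are two operations.
\begin{enumerate}
\item To \emph{take} a row is to remove the first row of $X$ and examine it.
\item To \emph{eliminate} column $j$ is to do nothing if $X(:,j)=0$. Otherwise, add $j$ to $J$, apply to $X$ a Householder reflection that maps $X(:,j)$ to a multiple of $e_1$, and delete the first row unexamined.
\end{enumerate}
Every decision depends only on the \emph{history}, which consists of the rows taken so far and the algorithm's own random choices. The sketch always has enough rows for the operations performed.

\begin{lemma}\label{lem:exact}
Conditionally on the history, $X$ has the distribution of $\Gamma'R_J$ with $\Gamma'$ Gaussian. The columns of $C$ are linearly independent almost surely.
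\end{lemma}
\begin{proof}
The claim holds initially. Taking a row preserves it because the rows are conditionally independent. Suppose that column $j$ is eliminated. Almost surely, $X(:,j)=0$ exactly when $R_J(:,j)=0$. Otherwise let $v$ be the unit vector along $R_J(:,j)$, and let $H$ consist of all rows of the reflection but the first. Then $H$ depends only on $\Gamma'v$, has orthonormal rows, and satisfies $H\Gamma'v=0$. The new active matrix is $H\Gamma'(I-vv^\top)R_J$. Since $\Gamma'(I-vv^\top)$ is independent of $\Gamma'v$, this is a Gaussian sketch of $(I-vv^\top)R_J=R_{J\cup\{j\}}$.
\end{proof}

This use of rotational invariance is familiar from lower bounds for adaptive matrix--vector queries \cite{BHSW}. It lets us analyze the algorithms as if each row taken were $g^\top R_J$ for a fresh Gaussian vector $g$. We do so from now on, and include these vectors in the history.

\subsection{The interpolation matrix}
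Once $J$ is fixed, we obtain $Z$ by least squares from an unused block $X'=\Gamma'A$ of the sketch:
\begin{equation}\label{eq:Z}
Z=X'(:,J)^\dagger X'.
\end{equation}
The next lemma is a version of a standard computation for sketched least squares.

\begin{lemma}\label{lem:Z}
Suppose that $C$ has at most $s$ columns, all linearly independent, and that $\Gamma'$ is Gaussian with $N\ge s+2$ rows. Then $Z(:,J)=I$ almost surely, and
\[
\E\,w(A-CZ)\le\Big(1+\frac{s}{N-s-1}\Big)^{1/2}w(R_J).
\]
\end{lemma}
\begin{proof}
Let $Q$ be an orthonormal basis for the range of $C$. The matrix $\Gamma'Q$ has full column rank, so $Z(:,J)=I$ and $A-CZ=R_J-Q(\Gamma'Q)^\dagger\Gamma'R_J$. Therefore
\[
(A-CZ)^\top g=R_J^\top(g-\Gamma'^\top y),\qquad y=((\Gamma'Q)^\dagger)^\top Q^\top g .
\]
As $Q^\top R_J=0$, the three quantities $R_J^\top g$, $\Gamma'R_J$ and $y$ are independent. Given $y$, the displayed vector is distributed as $(1+|y|^2)^{1/2}R_J^\top g$. Finally, $\E|y|^2=\E\|(\Gamma'Q)^\dagger\|_F^2=|J|/(N-|J|-1)$ by \cite[Proposition 10.1]{HMT}. Apply Jensen's inequality.
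\end{proof}

Thus $O(s/\eps)$ extra rows turn a skeleton into an ID at the cost of a factor $1+\eps$.

\section{Summary of existing algorithms}\label{sec:existing}

\subsection{Selection by sampling}
Adaptive sampling and volume sampling \cite{DRVW,GS}, randomly pivoted QR and Cholesky \cite{CETW}, and adaptive randomized pivoting \cite{CK} have strong guarantees in the Frobenius norm. Sampling methods for sums of $p$th powers of column errors \cite{SV,DV} measure progress by the angle between a sampled column and an optimal subspace. Our analysis applies a related idea to differences of columns. A Frobenius bound controls an average over columns, and does not give a dimension-free bound on $w$.

\subsection{Selection by deterministic pivoting}
Column pivoted QR is the greedy algorithm of reduced basis theory. Its error $r(R_J)$ is compared with the Kolmogorov width $d_k(A)=\min_{\rank B\le k}r(A-B)$. DeVore, Petrova and Wojtaszczyk \cite{DPW} obtained rates from a determinant argument and a square-root recursion, both of which have counterparts below; see also \cite{Gil}. Neumayer, Pozharska and Ullrich \cite{NPU} reach $O(d_k)$ with $O(k\log(2+r(A)/d_k))$ greedy pivots. Neumayer and Ullrich \cite{NU} bound the error of oversampled maximal-determinant designs in terms of $d_k$, and Lemma~\ref{lem:pairs} is an argument of that kind.

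These methods use the Gram matrix $A^\top A$. Even with that knowledge, passing from $r$ to $w$ costs a factor that can be as large as $\sqrt{\log n}$. Novak and Wo\'zniakowski \cite[Open Problem 8]{NW} asked how function values compare with arbitrary linear measurements for a known Gaussian measure in norms other than $L_2$. Our concern is the harder setting in which the measure is unknown.

\subsection{Selection from a sketch}
Voronin and Martinsson \cite{VM} apply pivoted QR to a sketch, Sorensen and Embree \cite{SE} apply partial pivoting to singular vectors, and Dong and Martinsson \cite{DM} apply partial pivoting to the sketch itself. The bounds in \cite{SE,DM}, like the classical bound for empirical interpolation, contain the norm of an oblique projector. Divan and Gilles \cite{DG} obtain Frobenius rates for an LU scheme that spends a fresh block of the sketch on each pivot and also reads rows and columns of $A$. Vertex component analysis \cite{VCA} maximizes a random linear function over the orthogonal residual, as our partial steps below do. We know of no earlier sketch-based method with a dimension-free bound such as \eqref{eq:main}.

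\section{A different pivot search: edges of a planar shadow}\label{sec:edge}

We use two kinds of steps. Neither does anything if the rows taken are zero.
\begin{enumerate}
\item A \emph{partial step} takes one row and eliminates a column in which that row has largest absolute value.
\item An \emph{edge step} takes two rows, forming a $2\times n$ matrix $X_0$. It chooses an edge of the polygon $\conv K(X_0)$ with probability proportional to length, and eliminates a column corresponding to each endpoint. A segment counts as a polygon with two edges.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Edge pivoting}\label{alg:edge}
\begin{algorithmic}[1]
\REQUIRE A Gaussian sketch $X=\Gamma A$ with $6t$ rows.
\ENSURE A skeleton $J$ with $|J|\le3t$.
\STATE Perform $t$ partial steps.
\STATE Perform $t$ edge steps.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Edge pivoting]\label{thm:edge}
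There is an absolute constant $c_0$ with the following property. For every matrix $A$, every $k\ge1$ and every $\eps\in(0,1]$, Algorithm~\ref{alg:edge} satisfies
\[
\E\,w(R_J)\le(1+\eps)\,\ell_k(A)
\qquad\text{whenever}\qquad
t\ge c_0k\Big(\log\log(k+2)+\frac{\log^{3/2}(2/\eps)}{\eps}\Big).
\]
If $\ell_k(A)\le\beta(k+1)^{-\alpha}$ for all $k\ge0$, with $\alpha>0$, then $\E\,w(R_J)\le c_\alpha\beta t^{-\alpha}$ for all $t\ge1$, where $c_\alpha$ depends only on $\alpha$.
\end{theorem}

We comment on the statement before proving it.
\begin{enumerate}
\item The algorithm is given neither $k$ nor $\eps$, and it accesses $A$ only through the sketch. Lemma~\ref{lem:Z} supplies the interpolation matrix.
\item A planar convex hull costs $O(n\log n)$ operations, so the total cost after sketching is $O(nt^2+nt\log n)$. Apart from the second term, this is the order of an LU factorization of the sketch.
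\item By \eqref{eq:basic}, the largest column error satisfies $\E\,r(R_J)\lesssim\sqrt{\log2n}\,d_k(A)$ under the condition on $t$.
\end{enumerate}

\subsection{The direction of a random edge}
Planar shadows of polytopes are classical in the analysis of the simplex method \cite{Bor}, and mean width can be written as a weighted sum of edge lengths \cite{Sch}. We need a matrix-valued form of that formula.

Let $R\ne0$ be the current residual and let $K=K(R)$. An edge step sees $\Theta K$, where $\Theta$ is a $2\times m$ Gaussian matrix. Almost surely $\Theta$ is injective on $K$, and three points of $K$ have collinear images only if they are collinear. Each edge of the polygon, oriented counterclockwise, then runs from $\Theta x$ to $\Theta x'$ for unique $x,x'\in K$. We call $z=x'-x$ its \emph{edge vector}.

\begin{lemma}\label{lem:identity}
For every symmetric matrix $M$,
\[
\E\sum_{\text{edges}}|\Theta z|\,\frac{z^\top Mz}{|z|^2}\le2\pi\,w(MR).
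\]
\end{lemma}
\begin{proof}
Put $\nu_\alpha=(\cos\alpha,\sin\alpha)^\top$ and $\tau_\alpha=(-\sin\alpha,\cos\alpha)^\top$, so that $\nu_\alpha=-d\tau_\alpha/d\alpha$. Let $y_\alpha$ maximize $\langle x,\Theta^\top\nu_\alpha\rangle$ over $x\in K$. This function of $\alpha$ is piecewise constant. It jumps by an edge vector $z$ when $\tau_\alpha$ equals $\tau_z=\Theta z/|\Theta z|$. Integration by parts on the circle gives
\begin{equation}\label{eq:parts}
\int_0^{2\pi}\langle My_\alpha,\Theta^\top\nu_\alpha\rangle\,d\alpha
=\sum_{\text{edges}}\langle Mz,\Theta^\top\tau_z\rangle .
\end{equation}
Each $\Theta^\top\nu_\alpha$ is a standard Gaussian vector, so the left side has expectation at most $2\pi w(MR)$.

To evaluate the right side, fix distinct $x,x'\in K$ and put $z=x'-x$. Let $\nu_z$ be $\tau_z$ rotated clockwise through a right angle, and let $\Theta_\perp=\Theta(I-zz^\top/|z|^2)$. Then
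\[
\Theta^\top\nu_z=\Theta_\perp^\top\nu_z,\qquad
\Theta^\top\tau_z=\frac{|\Theta z|}{|z|^2}\,z+\Theta_\perp^\top\tau_z .
\]
Given $\Theta z$, the vectors $\Theta_\perp^\top\nu_z$ and $\Theta_\perp^\top\tau_z$ are independent and centered. Up to a null event, $(x,x')$ gives an oriented edge exactly when the maximizers of $\langle\,\cdot\,,\Theta^\top\nu_z\rangle$ over $\conv K$ form the segment $[x,x']$. This event depends only on $\Theta_\perp^\top\nu_z$. Hence $\langle Mz,\Theta_\perp^\top\tau_z\rangle$ has integral zero over it, and the remaining term is $|\Theta z|\,z^\top Mz/|z|^2$. Sum over the ordered pairs $(x,x')$.
\end{proof}

The edge step divides the lengths by the perimeter, which is itself random. The next lemma accounts for this normalization.

\begin{lemma}\label{lem:step}
Let $0\preceq M\preceq I$ satisfy $w(MR)\le q\,w(R)$. Let $z$ be the edge vector chosen by an edge step, and put $\phi=z^\top Mz/|z|^2$. Then $\E\,\phi\le4q^{1/3}$. If $q\le1-\delta$ with $0<\delta\le1$, then also
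\[
\E\,\phi\le1-\frac{\delta}{6\sqrt{\log(\pi/\delta)}} .
\]
\end{lemma}
\begin{proof}
Let $L$ be the perimeter divided by $2\pi w(R)$. By \eqref{eq:parts} with $M=I$, the variable $L$ is an average over $\alpha$ of variables distributed as $\xi$ in Lemma~\ref{lem:row}. Jensen's inequality gives
\[
\E L=1,\qquad \E L^{-1/2}\le7,\qquad
\E(L-1-u)_+\le\int_u^\infty e^{-v^2/\pi}\,dv\le\frac\pi2e^{-u^2/\pi}.
\]
Lemma~\ref{lem:identity} says that $\E(\phi L)\le q$. Since $0\le\phi\le1$, H\"older's inequality yields
\[
\E\,\phi\le\E\big[(\phi L)^{1/3}L^{-1/3}\big]\le q^{1/3}7^{2/3}\le4q^{1/3}.
\]
For the second claim, take $u=\sqrt{\pi\log(\pi/\delta)}$. Then
\[
\delta\le\E[(1-\phi)L]\le(1+u)\,\E(1-\phi)+\delta/2,
\]
and $1+u\le3\sqrt{\log(\pi/\delta)}$.
\end{proof}

\subsection{A determinant potential}
In this subsection, edge steps start from a residual $R_0$. We write $R_i$ for the residual after $i$ steps, and $w_i=w(R_i)$. Lemma~\ref{lem:step} shows that $\E\,\phi\le\psi(b)$ whenever $q\le1/b$, where $\psi$ is a function on $(1,\infty)$ with
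\begin{equation}\label{eq:psi}
\psi(b)\le4b^{-1/3},\qquad
\psi(1+\eps)\le\exp\Big(-\frac{\eps}{12\sqrt{\log(2\pi/\eps)}}\Big)\quad(0<\eps\le1).
\end{equation}

\begin{proposition}\label{prop:potential}
Let $0\prec\Sigma\preceq I$ be fixed and let $\mu\ge w(\Sigma^{1/2}R_0)$. For all $b>1$ and $t\ge0$,
\[
\Prob(w_t>b\mu)\le\psi(b)^t/\det\Sigma .
\]
\end{proposition}
\begin{proof}
For a subspace $V$ with orthonormal basis $Q$, put $D(V)=\det(Q^\top\Sigma Q)$, with $D(\{0\})=1$. Also put
\[
M_V=\Sigma^{1/2}P^\perp_{\Sigma^{1/2}V}\Sigma^{1/2},
\]
so that $0\preceq M_V\preceq I$ and $M_VV=\{0\}$. The formula for a Gram determinant as base times height gives
\begin{equation}\label{eq:D}
D(V+\R z)=D(V)\,\frac{z^\top M_Vz}{|z|^2}\qquad(0\ne z\perp V).
\end{equation}
In particular, $D$ decreases as $V$ grows, and $D(V)\ge D(\R^m)=\det\Sigma$.

Let $V_i$ be the span of the columns of $R_0$ selected in the first $i$ steps. Then $R_i=P_{V_i}^\perp R_0$, so $M_{V_i}R_i=M_{V_i}R_0$. By \eqref{eq:basic}, $w(M_{V_i}R_i)\le\mu$. The next edge vector is orthogonal to $V_i$ and belongs to $V_{i+1}$. On the event $w_i>b\mu$, Lemma~\ref{lem:step} and \eqref{eq:D} therefore give
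\[
\E[D(V_{i+1})\mid\text{history}]\le\psi(b)D(V_i).
\]
Since $w_i$ is nonincreasing, induction yields $\E[D(V_t)\mathbf 1_{\{w_t>b\mu\}}]\le\psi(b)^t$. Now use $D(V_t)\ge\det\Sigma$.
\end{proof}

The matrix $\Sigma$ appears only in the analysis. If $\ell\ge\ell_k(R_0)$, choose $F$ with $\dim F\le k$ and $w(P_F^\perp R_0)\le\ell$. For $0<\eta\le1$, the choice $\Sigma^{1/2}=P_F^\perp+\eta P_F$ gives
\begin{equation}\label{eq:eta}
\Prob\big(w_t>b(\ell+\eta w_0)\big)\le\eta^{-2k}\psi(b)^t .
\end{equation}

\begin{corollary}\label{cor:steps}
Let $\ell>0$ satisfy $\ell\ge\ell_k(A)$. The starting skeleton may be random.
\begin{enumerate}
\item[(a)] With $c_1=4^{12}$, we have $\E\,w_{36k}^2\le c_1\ell\,\E\,w_0$.
\item[(b)] If $\E\,w_0\lesssim\ell$ and $0<\eps\le1$, then $\E\,w_t\le(1+\eps)\ell$ for all $t\ge ck\eps^{-1}\log^{3/2}(2/\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Condition on the starting skeleton and put $\kappa=w_0/\ell$. If $\kappa\le c_1$, use $w_{36k}\le w_0$. Otherwise take $\eta=1/\kappa$ and $b=\sqrt\kappa$ in \eqref{eq:eta}. Then $\psi(b)\le4\kappa^{-1/6}\le\kappa^{-1/12}$, so
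\[
\Prob(w_{36k}>2\ell\sqrt\kappa)\le\kappa^{2k-3k}\le1/\kappa .
\]
Hence $\E\,w_{36k}^2\le4\ell^2\kappa+w_0^2/\kappa=5\ell w_0$.

(b) After $36k$ initial steps, part (a) lets us assume that $\E\,w_0^2\lesssim\ell^2$. The event $w_0>\ell/\eps$ then contributes at most $\eps\,\E\,w_0^2/\ell\lesssim\eps\ell$ to $\E\,w_t$. On the complementary event, take $\eta=\eps^2$ and $b=1+\eps$. For $t\ge72k\eps^{-1}\log^{3/2}(2\pi/\eps)$, inequalities \eqref{eq:psi} and \eqref{eq:eta} bound the conditional probability of $w_t>(1+\eps)^2\ell$ by $\eps^{-4k}\eps^{6k}\le\eps^2$. Altogether $\E\,w_t\le(1+c\eps)\ell$. Replace $\eps$ by a small constant multiple of itself.
\end{proof}

\subsection{The partial steps}
Edge steps repeatedly take the square root of the ratio $w/\ell$, which may initially be arbitrarily large. The partial steps first reduce it to a power of $k$.

\begin{proposition}\label{prop:partial}
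After $4k$ partial steps, $\E\,w(R_J)\lesssim k^{4/3}\ell_k(A)$.
\end{proposition}
\begin{proof}
Fix $\ell>\ell_k(A)$. In this proof $R_i$ is the residual after $i$ partial steps, $r_i=r(R_i)$, and $p_i$ is the length of the column of $R_i$ selected next. Set $p_i=0$ if $R_i=0$. Put $\gamma_i=(r_i+\ell)/(p_i+\ell)$.

We first bound $\gamma_i$, conditionally on the history. We may assume $R_i\ne0$. Choose $F$ with $\dim F\le k$ and $w(P_F^\perp R_i)\le\ell$. If the row taken is $g^\top R_i$, then comparison with the longest column gives a standard normal variable $\zeta$ such that
\[
r_i|\zeta|\le\|R_i^\top g\|_\infty\le p_i|P_Fg|+\|R_i^\top P_F^\perp g\|_\infty\le(p_i+\ell)\chi .
\]
Here $\chi=|P_Fg|+\|R_i^\top P_F^\perp g\|_\infty/\ell$ has mean at most $\sqrt k+1$. Thus $\gamma_i\le1+\chi/|\zeta|$, and H\"older's inequality gives
\begin{equation}\label{eq:gamma}
\E[\gamma_i^{1/3}\mid\text{history}]\le1+(\E\chi)^{1/3}(\E|\zeta|^{-1/2})^{2/3}\lesssim k^{1/6}.
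\end{equation}

Let $B$ hold the $4k$ selected columns of $A$, padded with zero columns if necessary. We estimate $\Delta=\det(\ell^2I+B^\top B)^{1/2}$ from both sides. Gram--Schmidt orthogonalization of $B$ stacked on $\ell I$ gives
\[
\Delta\ge\prod_{i=0}^{4k-1}(p_i^2+\ell^2)^{1/2}\ge4^{-k}\prod_{i=0}^{4k-1}\frac{r_i+\ell}{\gamma_i}.
\]
For the upper bound, projecting out the first $i$ columns shows that $\sigma_{i+1}(B)\le\sqrt{4k}\,r_i$. Projecting out an optimal subspace for $A$ and using \eqref{eq:basic} shows that $\sum_{i>k}\sigma_i(B)^2\le4k(\pi/2)\ell^2$. The arithmetic--geometric mean inequality, applied to the last $3k$ singular values, gives
\[
\Delta\le(4k)^{k/2}(2\ell)^{3k}\prod_{i=0}^{k-1}(r_i+\ell).
\]
Cancel the first $k$ factors $r_i+\ell$ and use that $r_i$ is nonincreasing. This yields
\[
r_{4k}\lesssim k^{1/6}\ell\prod_{i=0}^{4k-1}\gamma_i^{1/(3k)} .
\]
By \eqref{eq:gamma} and Jensen's inequality, each factor of the product has conditional mean at most $(ck^{1/6})^{1/k}$. Hence $\E\,r_{4k}\lesssim k^{5/6}\ell$. Finally, \eqref{eq:basic} gives $w(R_{4k})\le\ell+\sqrt k\,r_{4k}$. Let $\ell\downarrow\ell_k(A)$.
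\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Fix $\ell>\ell_k(A)$. Let $x_j$ be the mean of $w(R_J)/\ell$ after the partial steps and $36kj$ edge steps. Proposition~\ref{prop:partial} gives $x_0\lesssim k^{4/3}$. Corollary~\ref{cor:steps}(a) gives $x_{j+1}\le\sqrt{c_1x_j}$, so $x_j\le c_1(x_0/c_1)^{2^{-j}}$. Thus $x_j\lesssim1$ for $j=\lceil\log_2\log_2(k+2)\rceil$. Apply Corollary~\ref{cor:steps}(b), and let $\ell\downarrow\ell_k(A)$.

For the last claim, group the edge steps into consecutive blocks of lengths $36\cdot2^j$, $j=0,1,\dots$. Let $y_j$ be the expected error after block $j$, and let $y_{-1}=w(A)\le\beta$. Corollary~\ref{cor:steps}(a) with $k=2^j$ gives $y_j^2\le c_1\beta2^{-j\alpha}y_{j-1}$. By induction $y_j\le c_1\beta2^{-(j-1)\alpha}$. Block $j$ ends before step $72\cdot2^j$, and the error is nonincreasing, so the claim follows.
\end{proof}

\section{Sketches of linear size}\label{sec:linear}

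The factor $\log\log k$ arises because \eqref{eq:eta} uses a matrix $\Sigma$ with a very small determinant. We now select $O(k)$ columns after which some $\Sigma$ has both $w(\Sigma^{1/2}R_J)\lesssim\ell_k(A)$ and $\det\Sigma\ge e^{-ck}$. By Proposition~\ref{prop:potential}, $O(k)$ edge steps then suffice.

These columns are found by optimizing over a fixed block of rows. Since $n$ is unrestricted, the optimization can overfit, and the block need not preserve distances between columns. We will show that overfitting changes the relevant volumes by a factor of only $e^{O(k)}$.

Let $R$ be the current residual and let $N=10k$. Taking $N$ rows and dividing them by $\sqrt N$ produces $\wh R=GR$, where $G$ has independent $N(0,1/N)$ entries. Let $\wh P$ be an orthogonal projector on $\R^N$ of corank at most $2k$, and let $\lambda>0$. A \emph{pair} is a difference $z=x-x'$ with $x,x'\in K(R)$, specified by two signed column indices. Its image $Gz$ is known to the algorithm. Define
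\begin{equation}\label{eq:weights}
\rho=\lambda/\sqrt k,\qquad \rho(z)=|\wh PGz|+\rho .
\end{equation}
Given $4k$ pairs, with repetitions allowed, let $Y$ have columns $z_i/\rho(z_i)$, and put $W=GY$. We call the pairs \emph{$\lambda$-dominant} if replacing one of them by any other pair multiplies $\det(I+W^\top W)$ by at most $2$.

In Algorithm~\ref{alg:linear}, $c_2$ and $c_3$ are sufficiently large absolute integers. The \emph{size} of a set of rows is the mean of their maximum norms.

\begin{algorithm}[ht]
\caption{Edge pivoting with a warm start}\label{alg:linear}
\begin{algorithmic}[1]
\REQUIRE $k\ge1$, $\eps\in(0,1]$, and a Gaussian sketch of $A$ split into three blocks of rows.
\ENSURE A skeleton $J$ and an interpolation matrix $Z$.
\STATE On the first block, perform $4k$ partial steps.
\STATE Take $N=10k$ rows, record their size $\wh w$, and form $\wh R$. If $\wh w=0$, go to the last line.
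\STATE Minimize $w(T\wh R)$ over symmetric $T$ with $0\preceq T\preceq I$ and $\tr(I-T)\le k$, to additive accuracy $\wh w/k^2$. Let $\wh P$ be the spectral projector of $T$ for the eigenvalues in $[\frac12,1]$.
\FOR{each power of two $\lambda\in[\wh w/(2k^2),\,4\wh w]$, using a separate copy of $J$ and of the active matrix,}
\STATE Find $4k$ $\lambda$-dominant pairs and eliminate the columns that occur in them.
\STATE Perform $c_2k$ edge steps. Take $k$ more rows and record their size.
\ENDFOR
\STATE Keep the skeleton with the smallest size recorded in the loop.
\STATE On the second block, eliminate the columns of that skeleton. Then perform $\lceil c_3k\eps^{-1}\log^{3/2}(2/\eps)\rceil$ edge steps.
\STATE Compute $Z$ from the third block by \eqref{eq:Z}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-optimal ID from a sketch]\label{thm:linear}
Let $k\ge1$ and $\eps\in(0,1]$, and put $s=k\eps^{-1}\log^{3/2}(2/\eps)$. Algorithm~\ref{alg:linear} can be run with $O(s)$ rows in its first two blocks and $O(s/\eps)$ rows in the third. For every matrix $A$, it returns $O(s)$ columns and a matrix $Z$ with $Z(:,J)=I$ such that
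\[
\E\,w(A-CZ)\le(1+\eps)\,\ell_k(A).
\]
It accesses $A$ only through the sketch and uses $n^2\operatorname{poly}(k/\eps)$ operations. All implied constants are absolute.
\end{theorem}

Taking $\eps=1$ gives \eqref{eq:main}. We note two further points.
\begin{enumerate}
\item \textit{Both sizes in \eqref{eq:main} have optimal order.} Let $A$ be a $k\times n$ Gaussian matrix with $n$ large, so that $\ell_k(A)=0$. An exact ID needs $k$ columns. If the sketch has fewer than $k$ rows, then some combination of the rows of $A$ is a Gaussian vector independent of the sketch. Almost surely it lies outside the row space of any $Z$ with fewer than $n$ rows computed from the sketch.
\item \textit{The domain may be refined freely.} For a Gaussian process with continuous paths on a compact metric space, run the algorithm on a finite $\delta$-net, and evaluate \eqref{eq:Z} at every point. By the Sudakov--Fernique inequality, the expected supremum of the orthogonal residual over the whole space exceeds that over the net by at most $\E\sup_{d(x,y)\le\delta}|f(x)-f(y)|$. This tends to zero with $\delta$, and the proof of Lemma~\ref{lem:Z} is unchanged. The numbers of samples and points do not depend on $\delta$.
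\end{enumerate}

\subsection{Dominant pairs within the sketch}

\begin{lemma}\label{lem:pairs}
For $\lambda$-dominant pairs, the matrix $\wh\Sigma=(I+WW^\top)^{-1}$ satisfies
\[
w(\wh\Sigma^{1/2}\wh R)\le8\,w(\wh P\wh R)+8\sqrt{10}\,\lambda .
\]
\end{lemma}
\begin{proof}
Fix any pair $z$. Put $v=Gz/\rho(z)$, $W_+=[W,v]$ and $M=I+W_+^\top W_+$. Then $\det M=\det(I+W^\top W)(1+v^\top\wh\Sigma v)$. By Cramer's rule and dominance, each diagonal entry of $M^{-1}$ is at most $2/(1+v^\top\wh\Sigma v)$.

On the other hand, $(I-\wh P)W_+$ has rank at most $2k$, and the columns of $\wh PW_+$ have length at most $1$. Hence the $2k+1$ smallest eigenvalues of $W_+^\top W_+$ sum to at most $4k+1$. By convexity of $x\mapsto1/(1+x)$,
\[
\frac{2k+1}{3}\le\tr M^{-1}\le\frac{2(4k+1)}{1+v^\top\wh\Sigma v}.
\]
Thus $v^\top\wh\Sigma v\le11$, and
\begin{equation}\label{eq:increments}
|\wh\Sigma^{1/2}Gz|\le4\big(|\wh PGz|+\rho\big)\qquad\text{for every pair }z.
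\end{equation}

Choose a maximal subset $K_0\subset K(R)$ in which distinct points satisfy $|\wh PG(x-x')|>\rho$. On $K_0$, inequality \eqref{eq:increments} and the Sudakov--Fernique inequality give
\[
\E\max_{x\in K_0}\langle\wh\Sigma^{1/2}Gx,g\rangle\le8\,w(\wh P\wh R).
\]
By maximality and \eqref{eq:increments}, every point of $\wh\Sigma^{1/2}GK(R)$ is within $8\rho$ of $\wh\Sigma^{1/2}GK_0$. These points lie in $\R^N$, so passing from $K_0$ to $K(R)$ adds at most $8\rho\sqrt N=8\sqrt{10}\,\lambda$.
\end{proof}

\subsection{From the sketch back to the matrix}
The positive term $\rho$ in \eqref{eq:weights} prevents the algorithm from relying on very small differences. This is what makes the next lemma independent of $n$.

\begin{lemma}\label{lem:lift}
Fix $R$, a subspace $F$ with $\dim F\le k$, and a number $\lambda>0$ such that $B=P_F^\perp R$ satisfies $w(B)\le\lambda$. With probability at least $1-3e^{-k}$ over $G$, we have $w(GB)\le2\lambda$ and the following statement holds.

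For every $\wh P$ of corank at most $2k$ with $w(\wh P\wh R)\le7\lambda$, and every choice of $\lambda$-dominant pairs, the residual $R'$ obtained by eliminating their columns admits a matrix $0\prec\Sigma\preceq I$ with
\[
w(\Sigma^{1/2}R')\lesssim\lambda,\qquad\det\Sigma\ge e^{-ck}.
\]
\end{lemma}
\begin{proof}
For a matrix $M$, put $\Lambda(M)=\prod_i\max\{1,\sigma_i(M)\}$. This is the largest norm of an exterior power of $M$, so $\Lambda$ is submultiplicative. Also
\begin{equation}\label{eq:Lambda}
\Lambda(M)^2\le\det(I+MM^\top)\le\min\big\{2^{\rank M}\Lambda(M)^2,\ e^{\|M\|_F^2}\big\}.
\end{equation}

Let $\mathcal N$ be a maximal $\rho$-separated subset of $K(B)$. Sudakov minoration gives $|\mathcal N|\le e^{ck}$. For $x\in K(R)$, write $P_F^\perp x=\pi(x)+h(x)$ with $\pi(x)\in\mathcal N$ and $|h(x)|\le\rho$. Let $\mathcal U$ be the family of subspaces spanned by $F$ and $4k$ elements of $\mathcal N-\mathcal N$. It has at most $e^{ck^2}$ members, each of dimension at most $5k$. None of these objects depends on $G$.

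\smallskip
\textit{Step 1: three events, each failing with probability at most $e^{-k}$.}

(i) \emph{$w(GB)\le2\lambda$.} For fixed $g$, the vector $G^\top g$ is Gaussian with covariance $|g|^2I/N$. Hence $\E\,w(GB)\le\lambda$. Moreover, $w((G-G')B)\le r(B)\|G-G'\|_F$, and $r(B)\le\sqrt{\pi/2}\,\lambda$. Concentration bounds the failure probability by $e^{-N/\pi}$.

(ii) \emph{$|Gh(x)|\lesssim\rho$ for all $x\in K(R)$.} Each $h(x)$ lies in $K(B)-K(B)$. Chevet's inequality therefore bounds the expected maximum by $c(\rho+2\lambda/\sqrt N)\lesssim\rho$. By concentration, the maximum exceeds its mean by $\rho$ with probability at most $e^{-N/2}$.

(iii) \emph{For each $U\in\mathcal U$, with orthonormal basis $Q_U$, the matrix $H_U=GQ_U$ is injective and $\Lambda(H_U^\dagger)\le e^{ck}$.} Fix $U$, and write $H=H_U$ and $d=\dim U\le5k$. Then $H$ is injective almost surely, and \eqref{eq:Lambda} gives
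\[
\Lambda(H^\dagger)^2=\frac{\Lambda(H)^2}{\det(H^\top H)}\le\frac{e^{\|H\|_F^2}}{\det(H^\top H)} .
\]
We have $k\|H\|_F^2\sim\chi^2_{Nd}/10$, so $\E\,e^{k\|H\|_F^2}=(5/4)^{Nd/2}$. By Gram--Schmidt orthogonalization, $\det(H^\top H)$ is a product of $d$ independent variables $\chi^2_\nu/N$ with $\nu>5k$. Each satisfies
\[
\E(\chi^2_\nu/N)^{-k}=\frac{N^k}{(\nu-2)(\nu-4)\cdots(\nu-2k)}\le4^k .
\]
The Cauchy--Schwarz inequality now yields $\E\,\Lambda(H^\dagger)^k\le e^{ck^2}$. Thus $\Prob(\Lambda(H^\dagger)>e^{ak})\le e^{(c-a)k^2}$. For a large absolute constant $a$, a union bound over $\mathcal U$ proves (iii).

\smallskip
\textit{Step 2: a decomposition of the residual.}
Assume (i)--(iii), and let $z_i=x_i-x_i'$ be the chosen pairs. Split $Y=Y_0+Y_1$, where $Y_1$ has columns $(h(x_i)-h(x_i'))/\rho(z_i)$. The range of $Y_0$ lies in some $U\in\mathcal U$. Since $\rho(z_i)\ge\rho$, event (ii) gives
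\begin{equation}\label{eq:Y1}
\|Y_1\|_F^2+\|GY_1\|_F^2\lesssim k .
\end{equation}

Let $\Phi=W^\top\wh\Sigma\wh R$ be the matrix of ridge regression coefficients in the sketch. Then $G(R-Y\Phi)=\wh\Sigma\wh R$. Both $W^\top\wh\Sigma^{1/2}$ and $\wh\Sigma^{1/2}$ are contractions, so Lemma~\ref{lem:pairs} gives
\begin{equation}\label{eq:Phi}
w(\Phi)+w(\wh\Sigma\wh R)\lesssim\lambda .
\end{equation}

Now write
\[
R-Y\Phi=S+B-Y_1\Phi,\qquad S=P_FR-Y_0\Phi .
\]
The columns of $S$ lie in $U$. Therefore $S=M_1GS$, where $M_1=Q_UH_U^\dagger$. Applying $G$ to the last display gives $GS=\wh\Sigma\wh R-GB+GY_1\Phi$. With $M_2=M_1GY_1$ and $M_3=-Y_1$, we obtain
\begin{equation}\label{eq:split}
R-Y\Phi=B+M_1(\wh\Sigma\wh R-GB)+M_2\Phi+M_3\Phi .
\end{equation}
Each $M_i$ has rank at most $5k$. By (iii), \eqref{eq:Lambda}, \eqref{eq:Y1} and submultiplicativity, $\det(I+M_iM_i^\top)\le e^{ck}$ for $i=1,2,3$.

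\smallskip
\textit{Step 3: the choice of $\Sigma$.}
Let $V$ be the span of the eliminated columns of $R$. It contains the range of $Y$, so $R'=P_V^\perp(R-Y\Phi)$. Define
\[
\Sigma^{-1}=I+\sum_{i=1}^3P_V^\perp M_iM_i^\top P_V^\perp .
\]
For positive semidefinite $E_1,E_2$, we have $\det(I+E_1+E_2)\le\det(I+E_1)\det(I+E_2)$. Projection does not increase singular values, so $\det\Sigma\ge e^{-ck}$. Also $\|\Sigma^{1/2}P_V^\perp M_i\|\le1$ for each $i$. Equations \eqref{eq:split} and \eqref{eq:Phi}, together with (i), give
\[
w(\Sigma^{1/2}R')\le w(B)+w(\wh\Sigma\wh R)+w(GB)+2w(\Phi)\lesssim\lambda . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textit{Cost.} The objective in line 3 is convex. For a Gaussian vector $g$, let $x\in K(\wh R)$ maximize $\langle Tx,g\rangle$. The symmetric part of $gx^\top$ is a stochastic subgradient. Since $r(\wh R)\le\sqrt N\,\wh w$, its mean squared Frobenius norm is at most $N^2\wh w^2$. The feasible set has diameter at most $\sqrt N$, and projection onto it requires one eigendecomposition. After $q$ iterations, averaged projected stochastic subgradient descent has expected suboptimality $O(N^{3/2}\wh w/\sqrt q)$ \cite{NJLS}. By Markov's inequality, $\operatorname{poly}(k)$ iterations attain the required accuracy except with probability $k^{-2}$. We count this possible failure below. In every case $\wh P$ has corank at most $2k$, because $\tr(I-T)\le k$.

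There are $O(\log2k)$ values of $\lambda$. For each of them, the columns of $W$ have length at most $2r(\wh R)/\rho\le\operatorname{poly}(k)$. Hence $1\le\det(I+W^\top W)\le e^{O(k\log2k)}$. Starting from arbitrary pairs, exchanges that more than double this determinant reach dominant pairs in $O(k\log2k)$ steps. Each step scans $O(n^2)$ pairs. All copies in the loop use the same rows of the sketch, so the first block needs only $O(k)$ rows. The other bounds on size and cost are immediate.

\smallskip
\textit{Accuracy of the warm start.} Condition on the history after line 1, and let $R$ be the residual. If $R=0$ there is nothing to prove. Otherwise put
\[
w_0=w(R),\qquad \ell=\max\{\ell_k(R),\,w_0/k^2\}\le w_0 .
\]
Let $\lambda_*$ be the power of two in $[\ell,2\ell)$. By Lemma~\ref{lem:row}, $\wh w\in[w_0/2,3w_0/2]$ except with probability $2e^{-N/(4\pi)}$. On this event the loop includes $\lambda_*$, and all its values lie in $[w_0/(4k^2),6w_0]$.

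Apply Lemma~\ref{lem:lift} with $\lambda=\lambda_*$ and an optimal subspace $F$ for $R$. The projector $P_{GF}^\perp$ is feasible in line 3, with objective value at most $w(GB)\le2\lambda_*$. If line 3 succeeds, then
\[
w(\wh P\wh R)\le2\,w(T\wh R)\le2\big(2\lambda_*+\wh w/k^2\big)\le7\lambda_* .
\]
The lemma thus provides a matrix $\Sigma$ for the copy with $\lambda=\lambda_*$. Use Proposition~\ref{prop:potential} with $b=512$, for which $\psi(b)\le\frac12$. If $c_2$ is large enough, this copy has error $O(\lambda_*)$ after line 6, except with probability $e^{ck}2^{-c_2k}\le e^{-k}$.

Lemma~\ref{lem:exact} applies to each fixed $\lambda$ separately. Take a union bound over the powers of two in $[w_0/(4k^2),6w_0]$. By Lemma~\ref{lem:row}, all sizes recorded in line 6 lie between $\frac12$ and $\frac32$ times the corresponding errors, except with probability $O(e^{-k/(4\pi)}\log2k)$. The skeleton kept in line 7 then has at most three times the error of the copy with $\lambda=\lambda_*$.

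The failure probabilities sum to $O(k^{-2})$, and the error never exceeds $w_0$. After line 7, therefore,
\[
\E[w(R_J)\mid R]\lesssim\ell_k(A)+w_0/k^2 .
\]
Proposition~\ref{prop:partial} gives $\E\,w_0\lesssim k^{4/3}\ell_k(A)$, so $\E\,w(R_J)\lesssim\ell_k(A)$.

\smallskip
\textit{The last two lines.} The second block is independent of the skeleton just chosen, so Lemma~\ref{lem:exact} applies again. For large $c_3$, Corollary~\ref{cor:steps}(b) gives $\E\,w(R_J)\le(1+\eps/3)\ell_k(A)$ after line 8. With $O(s/\eps)$ rows in the third block, Lemma~\ref{lem:Z} adds a factor of at most $1+\eps/3$. The product of the two factors is at most $1+\eps$.
\end{proof}

\section{Comparison with single-column pivoting}\label{sec:compare}

We close with a family of test matrices on which the comparison can be made exactly. We consider three rules: column pivoted QR applied to $A$ itself; randomly pivoted QR, which samples a column with probability proportional to its squared residual norm; and partial steps alone.

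\begin{proposition}\label{prop:lower}
For all $k,s\ge1$ there is a matrix $A$ with $\ell_k(A)\lesssim\sqrt{\log2s}$ such that each of these rules, run for $s$ steps, gives
\[
w(A-CZ)\ge\sqrt{\frac2\pi}\,\frac{k}{\sqrt{4k+s}}\qquad\text{for every }Z,
\]
with probability at least $9/10$.
\end{proposition}

With $s=O(k)$, these rules therefore lose a factor of order $\sqrt{k/\log k}$. They need $s\gtrsim k^2/\log k$ to come within a constant of $\ell_k(A)$.

\begin{proof}
Put $d=10s^2+s$. Let $A$ have the columns $(u,e_i)\in\R^k\times\R^d$, for all $u\in\{\pm1\}^k/(2\sqrt k)$ and all \emph{labels} $i\in\{1,\dots,d\}$. Projecting out the first $k$ coordinates shows that $\ell_k(A)\le\sqrt{2\log2d}$.

Suppose that the labels selected so far are distinct. A column with a used label has residual norm at most $1$, because it differs from a selected column by $(u-u',0)$. A column with an unused label has residual norm greater than $1$, because $(0,e_i)$ is orthogonal to the skeleton and $(u,0)$ is outside its span. So column pivoted QR chooses an unused label. Randomly pivoted QR chooses a used one with probability at most $s/(d-s)$.

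For a partial step, let $(\theta',\theta)\in\R^k\times\R^d$ be the projection of $g$ orthogonal to the skeleton. The largest absolute entry with label $i$ is $\|\theta'\|_1/(2\sqrt k)+|\theta_i|$, so the step maximizes $|\theta_i|$. The coordinates $\theta_i$ with unused labels are independent standard normals. They are independent of the others, which are centered normals of variance at most $1$. Again a used label is chosen with probability at most $s/(d-s)$. For all three rules, the $s$ labels are therefore distinct with probability at least $1-s^2/(d-s)=9/10$.

Assume this, and write $g=(y,g')$. The values of $A^\top g$ on the skeleton are $\langle u_j,y\rangle$, $j=1,\dots,s$, plus independent standard normal noise. Let $\wh y$ be the conditional mean of $y$ given these values. The covariance of $y-\wh y$ is $S=(I+\sum_ju_ju_j^\top)^{-1}$, and
\[
S_{aa}\ge\frac1{(S^{-1})_{aa}}=\frac{4k}{4k+s}.
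\]
For an unused label $i$, the entry of $R_J^\top g$ at $(u,e_i)$ is $\langle u,y-\wh y\rangle+g'_i$. Maximizing over $u$ gives
\[
w(R_J)\ge\frac{\E\|y-\wh y\|_1}{2\sqrt k}\ge\sqrt{\frac2\pi}\,\frac{k}{\sqrt{4k+s}} .
\]
Finally, $w(A-CZ)\ge w(R_J)$ for every $Z$, by \eqref{eq:basic}.
\end{proof}

The example shows what pairs accomplish. Two columns with the same label have a difference that lies exactly in $\R^k\times\{0\}$, and rules that favor large residuals avoid choosing them together. The example has exponentially many columns, as it must if the factor $\sqrt{\log n}$ between $r$ and $w$ is to be a power of $k$.

Proposition~\ref{prop:lower} does not cover the LU scheme of \cite{DM}, which reuses each searched row as a pivot row, and we prove no bound for that scheme. We also do not know whether Algorithm~\ref{alg:edge} needs the factor $\log\log k$, and we have not tested either algorithm numerically.

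\end{document}
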